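# Iteration Complexity of Truncated Huber Image Smoothing: Linear for One Channel, Exponential for Two Coupled Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Morigi, Ng and Wen proved finite termination of block coordinate descent (BCD) for sparse recovery with the truncated Huber penalty, and applied the same scheme to image gradients. We study how many steps the gradient-domain scheme can take. The penalty acts on each edge of the four-neighbor pixel grid, the parameters are fixed, the arithmetic is exact, and the iteration starts at the observed image. For a one-channel image with $n$ pixels, BCD stops within $24n+1$ steps for all data and parameters, and $n/2-1$ steps can be needed. If two or more channels share one jump variable per edge, no polynomial bound exists. For every choice of parameters, an open set of real-valued $N\times N$ images requires $2^{\Omega(N)}$ steps. On these images the iterates barely move for exponentially many steps, after which the objective drops by a constant. On periodic strips of a suitable fixed height, the worst case is $2^{\Theta(n)}$.

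**Keywords.** truncated Huber penalty, block coordinate descent, weak membrane, image smoothing, iteration complexity, lower bound

**MSC codes.** 90C26, 90C60, 65K10, 68U10

## 1. Introduction

Edge-preserving smoothing removes small variations from an image while keeping its jumps. Let $(V,E)$ be a graph on $n$ pixels, let $b:V\to\mathbb R^d$ be an observed image with $d$ channels, and let $\nabla_ex\in\mathbb R^d$ be the difference of $x$ across the edge $e$. The truncated Huber (TH) model is

$$\min_x\ \frac\alpha2\|x-b\|_2^2+\sum_{e\in E}\min\Big(1,\frac{|\nabla_ex|^2}{\mu^2}\Big),\tag{1.1}$$

where $\alpha,\mu>0$ and $|\cdot|$ is the Euclidean norm. It is also known as the weak membrane model [2], and goes back to the line processes of [7].

Yang, Morigi, Ng and Wen [14] minimize TH models by BCD. For (1.1), each step cuts the edges with $|\nabla_ex|>\mu$, keeps the others, and solves a linear system. They prove finite termination for their sensing models under spark conditions, without bounding the number of steps. They use the gradient-domain scheme in experiments [14, section 4.6] and leave its theory to future work. Their scheme is written for scalar data. For $d\ge2$ one can either solve $d$ scalar problems or let the channels share their jumps, as in (1.1) and in [11].

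This alternation is a half-quadratic method [4, 8]. Minimizers of truncated quadratic models are described in [12]. The one-dimensional problem can be solved by dynamic programming [3]. With a general forward operator, global minimization is NP-hard [1], while iterative thresholding converges to a local minimizer [6]. For the related Potts model, [5] bounds the iterations of a graph-cut method in terms of the range of the data. None of these results bounds the number of BCD steps for (1.1).

We show that this number depends sharply on $d$. In all of the following, BCD starts at $b$ and runs in exact arithmetic with fixed $\alpha,\mu$.

1. For $d=1$, BCD stops within $3\Delta|E|+1$ steps on every graph of maximum degree $\Delta\ge2$. On the grid, the worst case is $\Theta(n)$ for every $\alpha,\mu$ (Theorems 3.2 and 3.3). The same holds when channels are processed separately.
2. For $d\ge2$ and every $\alpha,\mu$, BCD can take $2^{\Omega(\sqrt n)}$ steps on the square grid, even to come within a fixed constant of its final objective value (Theorem 4.1).
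3. For $d\ge2$, on periodic strips of a suitable fixed height, the worst case is $2^{\Theta(n)}$. There the bound obtained by counting edge sets is sharp up to the constant in the exponent (Corollary 4.6).

Exponentially long runs are known for symmetric threshold networks [9, 10] and for $k$-means [13]. We borrow from that literature the plan of a chain of gadgets in which each one resets the next and runs it twice. Those constructions can choose weights or point positions freely. Here the graph is the pixel grid, all edges have the same weight and threshold, and only $b$ can be chosen. Our examples use real values at exponentially different scales, so they do not describe typical or 8-bit images.

Section 2 fixes notation and records a maximum principle. Section 3 analyzes BCD and settles the one-channel case. Section 4 constructs the exponential example, and section 5 concludes.

## 2. Truncated Huber model in the gradient domain

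Measure $x$ and $b$ in units of $\mu$, and put $\lambda=2/(\alpha\mu^2)$. Up to a positive factor, the objective in (1.1) becomes

$$F(x)=\|x-b\|_2^2+\lambda\sum_{e\in E}\min(1,|\nabla_ex|^2).$$

For $K\subset E$, let $L_K$ be the Laplacian of the graph $(V,K)$, acting on each channel. Set

$$\theta=\frac{4\lambda}{1+4\lambda},\qquad \vartheta=\frac{\lambda}{2+4\lambda}.$$

For a vertex set $U$, let $\partial U$ be the set of vertices outside $U$ with a neighbor in $U$.

**Lemma 2.1.** *Let $L$ be the Laplacian of a graph of maximum degree at most $4$. Let $M=D+\lambda L$, where $D$ is diagonal with entries in $[1,2]$.*

*(a) If $M\xi=f$, then $\|\xi\|_\infty\le\max_v|f_v|/D_{vv}$.*

*(b) If $M\xi=0$ on $U$, then $|\xi_v|\le\theta^{\operatorname{dist}(v,\partial U)}\max_{\partial U}|\xi|$ for $v\in U$. In particular, the values on $\partial U$ determine $\xi$ on $U$.*

*(c) If $U$ is connected, $M\xi\ge0$ on $U$ and $\xi\ge0$ on $\partial U$, with strict inequality somewhere, then $\xi>0$ on $U$.*

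*(d) $\vartheta^{\operatorname{dist}(u,v)}/(2+4\lambda)\le M^{-1}(u,v)\le\theta^{\operatorname{dist}(u,v)}$.*

*Proof.* The equation at $v$ is $(D_{vv}+\lambda\deg v)\xi_v=f_v+\lambda\sum_{u\sim v}\xi_u$. Evaluating it at a maximum of $|\xi|$ gives (a). If $f_v=0$, it gives $|\xi_v|\le\theta\max_{u\sim v}|\xi_u|$, and iteration gives (b). Under the hypotheses of (c), the equation excludes a negative minimum in $U$, and a zero in $U$ would propagate to all neighbors. The upper bound in (d) follows from (a) and (b). The lower bound follows from (c) by applying the equation along a shortest path. ∎

In particular, $(I+\lambda L_K)^{-1}$ is a stochastic matrix on the grid.

## 3. Block coordinate descent method

### 3.1. Surrogate function

The surrogate function of [14], with the jump variable equal to the indicator of $E\setminus K$, is

$$J(x,K)=\|x-b\|_2^2+\lambda\sum_{e\in K}|\nabla_ex|^2+\lambda|E\setminus K|.$$

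Its minimum over $K$ is $F(x)$, attained at $K(x)=\{e:|\nabla_ex|\le1\}$. The BCD iteration is

$$x^0=b,\qquad K^t=K(x^t),\qquad x^{t+1}=(I+\lambda L_{K^t})^{-1}b.\tag{3.1}$$

Let $T=T(b)$ be the least $t\ge1$ with $K^t=K^{t-1}$. Then $x^T$ is a fixed point. Put $J_t=J(x^t,K^{t-1})=\min_xJ(x,K^{t-1})$, so that $F(x^t)\le J_t\le F(x^{t-1})$.

**Lemma 3.1.** *Let the maximum degree be at most $\Delta$, and fix $t\ge1$. Write $u_e=\nabla_ex^t$, $E^+=K^t\setminus K^{t-1}$ and $E^-=K^{t-1}\setminus K^t$. Let $g_e=\pm u_e$ on $E^\pm$, and $g_e=0$ elsewhere. For every vertex $v$,*

$$J_t-F(x^t)=\lambda\sum_{e\in E^+\cup E^-}\big||u_e|^2-1\big|,\qquad F(x^t)-J_{t+1}\ge\frac{\lambda^2|(\nabla^\top g)_v|^2}{1+\lambda\Delta}.\tag{3.2}$$

*Moreover, $T\le2^{|E|}$.*

*Proof.* The identity follows from $F(x^t)=J(x^t,K^t)$. Since $x^t$ minimizes $J(\cdot,K^{t-1})$, the gradient of $J(\cdot,K^t)$ at $x^t$ is $2\lambda\nabla^\top g$. Minimizing over $x_v$ alone gives the inequality.

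If $J_{t+1}=J_t$, then $E^-=\emptyset$, $|u_e|=1$ on $E^+$, and $\nabla^\top g=0$. Hence $|E^+|=\langle g,\nabla x^t\rangle=0$. Thus every change of $K^t$ strictly decreases $J_t$, and $K^0,\dots,K^{T-1}$ are distinct. ∎

### 3.2. Convergence analysis for one channel

For scalar data, rounding $g$ to an integer vector shows that the two terms in (3.2) cannot both be small.

**Theorem 3.2.** *Let $d=1$, and let the maximum degree be at most $\Delta$, where $\Delta\ge2$. For all $b$ and $\lambda>0$,*

$$T\le3\Delta|E|+1.$$

*On the four-neighbor grid, $T\le24n+1$.*

*Proof.* We first show that, for $1\le t<T$,

$$J_t-J_{t+1}\ge\frac{\lambda^2}{1+\lambda\Delta}.\tag{3.3}$$

Put $\zeta=\sum_{E^+\cup E^-}\big||u_e|-1\big|$. By (3.2), $J_t-F(x^t)\ge\lambda\zeta$, which proves (3.3) if $\zeta\ge1$.

Suppose $\zeta<1$, and let $\bar g_e=\operatorname{sign}g_e$. Then $\|g-\bar g\|_1=\zeta$. If $\nabla^\top\bar g=0$, then

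$$0=\langle\bar g,\nabla x^t\rangle=\sum_{E^+}|u_e|-\sum_{E^-}|u_e|=|E^+|-|E^-|-\zeta.$$

So $\zeta$ is an integer, and therefore zero. This forces $E^-=\emptyset$ and then $E^+=\emptyset$, contrary to $t<T$.

Hence $\nabla^\top\bar g$ is a nonzero integer vector, and $|(\nabla^\top g)_v|\ge1-\zeta$ at some vertex $v$. By (3.2),

$$J_t-J_{t+1}\ge\lambda\zeta+\frac{\lambda^2(1-\zeta)^2}{1+\lambda\Delta}\ge\frac{\lambda^2}{1+\lambda\Delta}\big(\Delta\zeta+(1-\zeta)^2\big).$$

Since $\Delta\ge2$, this proves (3.3).

The total decrease $J_1-J_T$ is at most $F(b)-\min F$, which is at most $\lambda|E|$. Also, $\min(1,u^2)$ is $2$-Lipschitz, so

$$F(b)-F(x)\le\sum_v\big(2\lambda\deg(v)|x_v-b_v|-|x_v-b_v|^2\big)\le\lambda^2\sum_v\deg(v)^2\le2\lambda^2\Delta|E|.$$

Therefore

$$T-1\le|E|\min\{\Delta+1/\lambda,\ 2\Delta(1+\lambda\Delta)\}\le3\Delta|E|,$$

using the first term if $\lambda\Delta\ge1/2$ and the second otherwise. On the grid, $\Delta=4$ and $|E|\le2n$. ∎

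### 3.3. Sharpness of the linear bound

Any example on an induced subgraph $\Gamma$ of the grid extends to the whole grid. Let $B=\max_\Gamma|b|$. Outside $\Gamma$, give the first channel the values $B+2$ and $B+4$ in a checkerboard pattern, and set the other channels to zero. By induction, the iterates on $\Gamma$ have norm at most $B$ at each pixel, and every edge meeting an outside pixel has length at least $2$ and stays cut. We use this extension in both lower bounds.

**Theorem 3.3.** *For every $\lambda>0$ and $N\ge2$, some one-channel image with $n=N^2$ pixels has $T\ge n/2-1$.*

*Proof.* The grid contains an induced path $v_1,\dots,v_{n'}$ with $n'\ge n/2$, winding through alternate rows. Put $a=\vartheta/(2+4\lambda)$ and $\eta=a/4$. Set $b(v_1)=2\eta$, $b(v_j)=1+\eta$ for even $j$, and $b(v_j)=0$ for odd $j\ge3$. Then $K^0$ consists of the first edge.

Suppose $K^{t-1}$ consists of the first $t$ edges. By Lemma 2.1(d), each of $x^t(v_1),\dots,x^t(v_{t+1})$ is an average of the data. It gives weight at least $a$ to a value $\ge1$, and weight at least $a$ to a value $\le2\eta$. These averages therefore lie in $(\eta,1)$. The remaining pixels keep their data, so $K^t$ consists of the first $t+1$ edges, as long as there are that many. Hence $T=n'-1$. ∎

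## 4. An exponential lower bound for two channels

**Theorem 4.1.** *For every $\lambda>0$ there are $c>0$ and $N_0$ with the following property. Let $d\ge2$, $N\ge N_0$ and $\varepsilon>0$. There is a nonempty open set of images $b$ on the $N\times N$ four-neighbor grid for which (3.1) has $T>2^{cN}$ and*

$$\|x^t-x^1\|_\infty<\varepsilon,\qquad F(x^t)>F(x^T)+\frac{\lambda^2}{2+8\lambda}\qquad(1\le t\le2^{cN}).$$

It suffices to construct one two-channel image for which all comparisons with the threshold are strict. Further channels are set to zero.

The first channel, the *carrier*, brings the four edges of certain unit squares close to the threshold. The second channel, the *signal*, decides which of the two paths across each square is kept. The carrier is the same for either path, so an exchange of paths can have an arbitrarily small effect. These squares will implement a counter.

We use the constants

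$$\nu=\frac{\lambda}{1+2\lambda},\qquad\gamma=(2+2\lambda)\nu<1+\lambda.$$

Fix a smooth function $\Psi$ with $\Psi(u)=u$ for $u\le1/4$, $\Psi(u)=0$ for $u\ge3/4$, and $|\Psi'|\le1$. Choose an integer $m\ge12$ such that

$$\delta:=(1+\lambda)\theta^m\le\frac{\min(1,\lambda)}{100},\qquad\frac{\lambda\|\Psi'''\|_\infty}{2m^2}\le\frac14.\tag{4.1}$$

An integer $\rho\ge14m$, also depending only on $\lambda$, is fixed in section 4.4.

### 4.1. The counter

A state is a vector $s\in\{0,\dots,5\}^k$, with the conventions $s_0=1$ and $s_{k+1}=5$. All entries are updated simultaneously, by the first applicable rule:

$$s_\ell'=\begin{cases}0,&s_{\ell-1}\in\{0,3\},\\ s_\ell+1,&s_\ell\in\{0,2,3\},\ \text{ or }\ s_\ell\in\{1,4\}\text{ and }s_{\ell+1}=5,\\ s_\ell,&\text{otherwise.}\end{cases}\tag{4.2}$$

**Lemma 4.2.** *Start at $s(0)=(0,\dots,0)$. Then $s_1$ first equals $5$ at time $\tau=5(2^k-1)$. Every state visited satisfies*

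$$s_{\ell-1}\in\{2,5\}\ \Longrightarrow\ s_\ell=5\qquad(1\le\ell\le k).\tag{4.3}$$

*Proof.* If $s'_{\ell-1}\in\{2,5\}$, then either $s_{\ell-1}\in\{1,4\}$ and $s_\ell=5$, or $s_{\ell-1}=5$, in which case $s_\ell=5$ by induction. In both cases $s'_\ell=5$. This proves (4.3).

Suppose level $\ell$ has value $0$ and is not reset afterwards. We claim that it reaches $5$ after exactly $\tau_\ell$ steps, where $\tau_k=5$ and $\tau_\ell=2\tau_{\ell+1}+5$. This is clear for $\ell=k$.

For $\ell<k$, one step gives $(s_\ell,s_{\ell+1})=(1,0)$. After $\tau_{\ell+1}$ more steps the pair is $(1,5)$. It then becomes $(2,5)$, $(3,5)$ and $(4,0)$. After another $\tau_{\ell+1}$ steps it is $(4,5)$, and one more step gives $s_\ell=5$. Level $1$ is never reset, and $\tau_1=5(2^k-1)$. ∎

### 4.2. The graph

**Switches.** In local coordinates, a switch consists of:

- a unit square with *terminals* $p^-=(0,1)$, $p^+=(1,0)$ and other corners $a^0=(0,0)$, $a^1=(1,1)$;
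- two straight *tails*, from $p^-$ to $(-m,1)$ and from $p^+$ to $(1,-m)$;
- two *arms* ending at the *hub* $(m,m)$, one from $p^-$ via $(0,m)$ and one from $p^+$ via $(m,0)$.

A terminal, its tail and its arm without the hub form a *half* of the switch. The two halves are isomorphic.

**Units.** A unit consists of this *main* switch, its mirror image in the vertical line through $(2m,0)$, called the *auxiliary* switch, and the straight path joining their hubs. A stalk runs from the main hub through $(m,m+1)$ to the *root* $(m,m+2)$. Apart from its root, a unit lies in $[-m,5m]\times[-m,m+1]$.

**Rings.** For $1\le\ell\le k$, ring $\ell$ is the cycle $\|v\|_\infty=\rho_\ell:=\rho+6m\ell$ in $\mathbb Z^2$. Let $\mathbf e_\ell=(1,0)$ for odd $\ell$ and $\mathbf e_\ell=(0,1)$ for even $\ell$. Put

$$o_\ell=\rho_\ell\mathbf e_\ell,\qquad q_\ell^\pm=o_\ell\pm3m\,\mathbf e_{\ell+1}.$$

For $\ell\ge2$, join $\pm o_\ell$ to ring $\ell-1$ by two straight *bridges* along the axis $\mathbb R\mathbf e_\ell$.

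Root two units at $q_\ell^+$, one on each side of the ring, as mirror images in the ring's side. Orient them so that their distances from the axis $\mathbb R\mathbf e_\ell$ fill $[m,7m]$. Add the images of these units under the reflections in both coordinate axes. Ring $\ell$ with its eight units is *level* $\ell$.

Five switches of each level are numbered:

| Position | Main switch | Auxiliary switch |
|---|---|---|
| inner unit at $q_\ell^+$ | 1 | 2 |
| outer unit at $q_\ell^+$ | 4 | 5 |
| inner unit at $q_\ell^-$ | 3 | not numbered |

Each numbered switch $(\ell,i)$ has a *twin*, its image under the half-turn $v\mapsto-v$. Numbered switches and their twins are *active*. All others are *idle*. Delete $a^1$ from every idle switch, and also from switch $(1,5)$ and its twin.

The resulting graph $\Gamma$ is an induced subgraph of the grid. Indeed, units extend at most $2m+2$ from their ring and stay at least $m$ from the axes, and the units of consecutive rings lie near different axes. The graph fits in a square of side $2\rho+12m(k+1)+1$.

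Let $H$ be $\Gamma$ without the pixels $a^0,a^1$. The two reflections are automorphisms of $H$. Terminals $p,p'$ of numbered switches of level $\ell$ satisfy, in $H$,

$$\operatorname{dist}(p,p')\le15m,\qquad\operatorname{dist}(p,-p')\ge\rho/2,\qquad\operatorname{dist}(p,\pm o_{\ell+1})\ge\rho/2,\tag{4.4}$$

where the last bound applies for $\ell<k$. The first bound holds because each terminal is within $7m+1$ of $o_\ell$.

Given a counter state $s$ with $s_1\le4$, put switch $(\ell,i)$ and its twin in state $\sigma=1$ if $i\le s_\ell$, and in state $\sigma=0$ otherwise. Idle switches are always in state $0$. Let $K_s$ consist of all edges of $H$ and the two edges at $a^\sigma$ in each switch.

### 4.3. Behavior of one switch

Each numbered switch will receive parameters $w\in(0,1/2]$ and $P\in\mathbb R$. Put

$$r=\sqrt{1-w^2},\qquad z_0=P-(1+2\lambda)w,\qquad z_1=P+w.$$

Its twin uses $r,-z_0,-z_1$. Idle switches use $r=z_0=0$.

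**The carrier.** Let $\psi(j)=\frac m2\Psi\big(\frac{j+2}m\big)$. Then $\psi(j)=1+j/2$ for $j\le1$, and $\psi(j)=0$ for $j\ge3m/4-2$. On the tail and arm of $p^\pm$, set $\bar x=\pm r\psi(j)$ at distance $j\ge0$ from $p^\pm$. Set $\bar x=0$ elsewhere on $\Gamma$. Define

$$b^{(1)}=(I+\lambda L_{K_s})\bar x.$$

This does not depend on $s$. At $a^0$ and $a^1$ it is zero in either state, because $\bar x(p^-)=-\bar x(p^+)$. At $p^+$ it is

$$r+\lambda\big[r+2(r-\tfrac32r)\big]=r,$$

and at $p^-$ it is $-r$. Thus the first channel of the solution for $K_s$ is always $\bar x$.

Along tails and arms,

$$b^{(1)}=\pm r\big(\psi(j)-\lambda[\psi(j+1)-2\psi(j)+\psi(j-1)]\big).$$

By (4.1), both $\bar x$ and $b^{(1)}$ change by at most $3/4$ across each edge of $H$. Across each edge of an active square, both change by exactly $r$. Such an edge is therefore kept exactly when its signal difference has magnitude at most $w$.

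**The signal.** The data $b^{(2)}$ will be odd under the half-turn, agree on the two halves of each switch, and equal $z_0,z_1$ at $a^0,a^1$. On $H$, define

$$M=I+\nu\Pi+\lambda L_H,$$

where $\Pi$ is the diagonal indicator matrix of all terminals, active or idle.

**Lemma 4.3.** *The signal $y=(I+\lambda L_{K_s})^{-1}b^{(2)}$ is odd, agrees on the two halves of each switch, and satisfies on $H$*

$$My=b^{(2)}+\nu\sum_{\rm switches}z_\sigma(\mathbf 1_{p^-}+\mathbf 1_{p^+}).\tag{4.5}$$

*For a numbered switch in state $\sigma$, put $U=(y(p^\pm)-P)/w$. The next thresholding step acts on this switch and its twin as follows, and all comparisons are strict.*

| State | Keeps only the path through $a^\sigma$ | Keeps only the path through $a^{1-\sigma}$ |
|---|---|---|
| $\sigma=0$ | $-2-4\lambda<U<0$ | $0<U<2$ |
| $\sigma=1$ | $-2\lambda<U<2+2\lambda$ | $-2-2\lambda<U<-2\lambda$ |

*For switch $(1,5)$, where $a^1$ is absent, both edges at $a^0$ are cut when $0<U<2$.*

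*Proof.* The solution of (4.5) has the stated symmetries, because $M$ commutes with them. Extend it by

$$y(a^\sigma)=\frac{z_\sigma+2\lambda y(p^\pm)}{1+2\lambda},\qquad y(a^{1-\sigma})=z_{1-\sigma}.$$

Then $\lambda(y(p^\pm)-y(a^\sigma))=\nu(y(p^\pm)-z_\sigma)$, so the extension solves the original system.

The edges at $a^\sigma$ are kept exactly when $|y(p^\pm)-z_\sigma|\le(1+2\lambda)w$. Those at $a^{1-\sigma}$ are kept exactly when $|y(p^\pm)-z_{1-\sigma}|\le w$. Since $z_1-z_0=(2+2\lambda)w$, these two intervals meet only at an endpoint. Their interiors are the intervals in the table. ∎

### 4.4. Coupling between switches

Define

$$G(u,v)=M^{-1}(u,v)-M^{-1}(u,-v).$$

This kernel is symmetric, and $|G(u,v)|\le\theta^{\operatorname{dist}(u,\{v,-v\})}$ by Lemma 2.1. For numbered switches $i,j$, possibly in different levels, put

$$\xi_j=\gamma\big(G(\cdot,p_j^-)+G(\cdot,p_j^+)\big),\qquad R_{ij}=\xi_j(p_i^\pm).$$

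By (4.5), moving switch $j$ and its twin from state $0$ to state $1$ adds exactly $R_{ij}w_j$ to $y(p_i^\pm)$.

The function $G(\cdot,o_\ell)$ is odd under reflection in the axis perpendicular to $\mathbf e_\ell$, so it vanishes on that axis. The bridges into rings $\ell-1$ and $\ell+1$, when present, lie on that axis. By Lemma 2.1, the function therefore vanishes on all levels other than $\ell-1$ and $\ell$. On these two levels it is positive where $\langle v,\mathbf e_\ell\rangle>0$. This is the cancellation of a balanced Wheatstone bridge. Put

$$G_\ell=G(o_\ell,o_\ell)\in(0,1],\qquad\varphi_\ell=G(\cdot,o_\ell)/G_\ell,$$

$$f_{\ell,i}=\varphi_\ell(p_{\ell,i}^\pm),\qquad f'_{\ell,i}=\varphi_{\ell+1}(p_{\ell,i}^\pm)\quad(\ell<k).$$

We omit the level when it is clear.

Consider a function satisfying $M\xi=0$ on a unit apart from its root. By Lemma 2.1(b) and (c), it is its root value times a fixed positive profile. Let $\kappa\in(0,\theta^m]$ be the ratio of this profile at the auxiliary hub to its value at the main hub. All switch halves are isomorphic, so $\kappa$ is also the ratio at the auxiliary and main terminals. It depends only on $\lambda$ and $m$.

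Put $c_0=\gamma\vartheta^{15m}/(2+4\lambda)$. We now fix $\rho\ge14m$ so large that

$$\theta^{\rho/2}\le\frac{\vartheta^{15m}}{4+8\lambda},\qquad40\gamma^2\theta^{\rho/2}<\frac\kappa8\min(\delta,c_0).\tag{4.6}$$

**Lemma 4.4.**

*(a) In each level there are $f\in(0,1]$ and, if $\ell<k$, $f'\in(0,\theta^{\rho/2}]$ such that*

$$(f_1,\dots,f_5)=f\,(1,\kappa,1,1,\kappa),\qquad(f_1',\dots,f_5')=f'(1,\kappa,-1,1,\kappa).$$

*(b) The coupling between levels at distance at least two is zero. For consecutive levels,*

$$R_{(\ell,i),(\ell-1,j)}=R_{(\ell-1,j),(\ell,i)}=2\gamma G_\ell f_{\ell,i}f'_{\ell-1,j}.$$

*(c) In each level, $0<R_{ii}<\frac23(1+\lambda)$, $R_{11}=R_{33}=R_{44}$ and $R_{22}=R_{55}$.*

*(d) For $i\ne j$ in the same level, $c_0\le R_{ij}\le2\delta f_i/f_j$.*

*Proof.* (a) Reflection in the axis $\mathbb R\mathbf e_\ell$ exchanges $q_\ell^+$ and $q_\ell^-$. It preserves $\varphi_\ell$ and changes the sign of $\varphi_{\ell+1}$. Both functions are positive at $q_\ell^+$. The claim follows from the common profile of the units, Lemma 2.1(b) and (4.4).

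(b) The pair $\pm o_\ell$ separates the levels $\ge\ell$ from the levels $<\ell$. Let $v$ belong to a level $<\ell$. On the outer side of this pair, both $G(\cdot,v)$ and $G(o_\ell,v)\varphi_\ell$ satisfy $M\xi=0$, and they agree at $\pm o_\ell$. Hence

$$G(u,v)=G_\ell\,\varphi_\ell(u)\varphi_\ell(v)$$

for $u$ in a level $\ge\ell$. This gives the formula. It also gives the vanishing, since $\varphi_\ell=0$ on levels $>\ell$.

(c) We have $4\gamma R_{ii}=\langle M\xi_i,\xi_i\rangle>0$. Lemma 2.1(a) gives

$$R_{ii}\le\frac\gamma{1+\nu}=\frac{2\lambda(1+\lambda)}{1+3\lambda}<\frac23(1+\lambda).$$

The equalities follow from the reflection in (a) and from exchanging the two units at each of $q_\ell^+$ and $-q_\ell^+$. These automorphisms of $H$ commute with the half-turn.

(d) By Lemma 2.1(d), (4.4) and (4.6),

$$R_{ij}\ge2\gamma\Big(\frac{\vartheta^{15m}}{2+4\lambda}-\theta^{\rho/2}\Big)\ge c_0.$$

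For the upper bound, let $h$ be the main hub of the unit containing switch $i$. On the component of $H\setminus\{h\}$ containing $p_i^+$, both $\xi_j$ and $\varphi_\ell$ satisfy the homogeneous equation. Hence $R_{ij}=\xi_j(h)f_i/\varphi_\ell(h)$.

The sources of $\xi_j$ are at distance at least $m$ from $h$, so $|\xi_j(h)|\le2\gamma\theta^m\le2\delta$. The four main hubs at $q_\ell^\pm$ have the same value of $\varphi_\ell$, so $f_j\le\varphi_\ell(h)$. This proves (d). ∎

### 4.5. Choice of the data

**Widths.** Starting from $Z_1>0$, define the parameters level by level. In level $\ell$, put

$$S_i=1+2\lambda+R_{ii},\qquad w_i=\frac{Z_\ell f_i}{S_i}\quad(i\ne3),$$

$$\beta_\ell=\frac{\kappa w_2}{w_1},\qquad w_3=(1+\beta_\ell)w_1,\qquad Z_{\ell+1}=2\gamma G_{\ell+1}f'w_1\quad(\ell<k).$$

We have $1+2\lambda<S_i<2+4\lambda$, $w_4=w_1$ and $w_5=w_2$. Moreover,

$$\kappa w_1/2\le w_2\le2\kappa w_1,\qquad\beta_\ell\le2\theta^m.$$

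In particular, $w_2$ is the smallest width in its level.

Write $\tilde S_i=Z_\ell f_i/w_i$. This equals $S_i$, except that $\tilde S_3=S_3/(1+\beta_\ell)$. Thus $\tilde S_i/\tilde S_j\le3$. For every level $\ell'$, and for $j\ne i$ in level $\ell$, we obtain

$$|\tilde S_i-S_i|\le8\delta,\qquad\beta_{\ell'}\tilde S_i\le8\delta,\qquad R_{ij}w_j\le2\delta\,\frac{\tilde S_i}{\tilde S_j}\,w_i\le6\delta w_i.\tag{4.7}$$

**Influence of the preceding level.** By Lemma 4.4(a), the five numbers $f'_jw_j$ in a level are $f'w_1(1,\beta,-1-\beta,1,\beta)$. By Lemma 4.4(b), level $\ell-1$ therefore contributes $Z_\ell f_i\chi$ to the signal at switch $(\ell,i)$, where

$$\chi=\begin{cases}0,&s_{\ell-1}\in\{0,3\},\\1,&s_{\ell-1}\in\{1,4\},\\1+\beta_{\ell-1},&s_{\ell-1}\in\{2,5\}.\end{cases}$$

For $\ell=1$ we put $\chi=1$, in agreement with $s_0=1$.

**Influence of the next level.** Level $\ell+1$ contributes

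$$B_i(s_{\ell+1})=2\gamma G_{\ell+1}f'_{\ell,i}\sum_{j\le s_{\ell+1}}f_{\ell+1,j}w_{\ell+1,j},$$

with $B_i=0$ for $\ell=k$. For $\ell<k$ and $i\in\{2,5\}$, this function is strictly increasing. Since $w_{\ell+1,j}\le2Z_{\ell+1}\le4\gamma w_{\ell,1}$, we have $|B_i|\le40\gamma^2\theta^{\rho/2}w_1$.

Put $\eta=\frac12\min(\delta,c_0)w_2$. Then (4.6) and Lemma 4.4(d) give

$$|B_i|<\eta/2,\qquad2\eta\le\delta w_i,\qquad R_{ij}w_j\ge2\eta\quad(j\ne i).\tag{4.8}$$

**Thresholds.** Set

$$C_i=\begin{cases}\frac12\big(B_i(4)+B_i(5)\big),&i\in\{2,5\}\text{ and }\ell<k,\\-\eta,&\text{otherwise.}\end{cases}$$

With both sums taken in level $\ell$, define

$$u_i(s)=Z_\ell f_i(\chi-1)+\sum_{j\le s_\ell}R_{ij}w_j-\sum_{j<i}R_{ij}w_j+B_i(s_{\ell+1})-C_i.\tag{4.9}$$

Choose $P_i=-u_i(s(0))$. This determines $z_0$ and $z_1$ for every active switch.

**Signal data.** On $H$, let $y^0=-(1+\nu)z_0/\lambda$ at the tail pixel next to each terminal, and let $y^0=0$ elsewhere. Define, on $H$,

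$$b^{(2)}=My^0-\nu\sum_{\rm switches}z_0(\mathbf 1_{p^-}+\mathbf 1_{p^+}).$$

These data have the required symmetries, and $b^{(2)}(p^\pm)=z_0$. By (4.5), the signal for $K_{s(0)}$ is $y^0$, which vanishes at every terminal. The contributions computed above then show that the signal for $K_s$ satisfies

$$y(p_i^\pm)-P_i=u_i(s).\tag{4.10}$$

All widths and signal data are proportional to $Z_1$. Choose $Z_1$ so small that every $w_i\le1/2$ and $|b^{(2)}|\le\min(1/4,\varepsilon/3)$ on $\Gamma$. Every signal iterate satisfies the same bound as $b^{(2)}$. Consequently, in $b$ and in each solution for $K_s$, the edges of $H$ and of the idle squares have squared length at most $(3/4)^2+(1/2)^2<1$.

### 4.6. Analysis of the iteration

**Lemma 4.5.** *We have $K(b)=K_{s(0)}$. Suppose $s$ satisfies (4.3) and $s_1\le4$. Let $x$ be the solution for $K_s$, and let $s'$ be given by (4.2). If $s'_1\le4$, then $K(x)=K_{s'}$. If $s_1'=5$, both edges at $a^0$ in switch $(1,5)$ are cut. All comparisons are strict.*

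*Proof.* In the data, the signal difference from a terminal of an active switch to $a^0$ is zero. The difference to $a^1$ has magnitude $(2+2\lambda)w>w$. Hence $K(b)=K_{s(0)}$.

Fix a switch $(\ell,i)$ in state $\sigma$, and put $U=u_i(s)/w_i$. By (4.10), this is the quantity in Lemma 4.3. Equations (4.7)–(4.9) give

$$\big|U-\tilde S_i(\chi-1)-\sigma R_{ii}\big|\le25\delta.\tag{4.11}$$

Here $24\delta$ accounts for the other four switches of the level, and $\delta$ for $B_i-C_i$. By (4.1), $33\delta<\min(1/3,2\lambda)$. We distinguish four cases, using $0<R_{ii}<\frac23(1+\lambda)$.

1. **$\chi=0$ and $\sigma=0$.** Then $U$ is within $33\delta$ of $-(1+2\lambda+R_{ii})$. Thus $-2-4\lambda<U<0$, and the switch stays in state $0$.

2. **$\chi=0$ and $\sigma=1$.** Then $U$ is within $33\delta$ of $-(1+2\lambda)$. Thus $-2-2\lambda<U<-2\lambda$, and the switch moves to state $0$.

3. **$\chi\ge1$ and $\sigma=1$.** Then $U$ is within $33\delta$ of $R_{ii}$. Thus $-2\lambda<U<2+2\lambda$, and the switch stays in state $1$.

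4. **$\chi\ge1$ and $\sigma=0$.** Here $s_\ell<i$, so (4.3) forces $\chi=1$. By (4.11), $|U|<1$. The switch moves to state $1$ if $U>0$ and stays in state $0$ if $U<0$.

   If $s_\ell\le i-2$, then (4.8) gives
   $$u_i(s)\le-R_{i,i-1}w_{i-1}+\tfrac32\eta<0.$$

   If $s_\ell=i-1$, then $u_i(s)=B_i(s_{\ell+1})-C_i$. When $i\in\{2,5\}$ and $\ell<k$, this is positive for $s_{\ell+1}=5$ and negative otherwise. In all other cases it exceeds $\eta/2$.

Cases 1 and 2 give the first rule in (4.2). Cases 3 and 4 give the other two. ∎

*Proof of Theorem 4.1.* Take

$$k=\Big\lfloor\frac{N-1-2\rho}{12m}\Big\rfloor-1,$$

and extend $b$ from $\Gamma$ to the grid as in section 3.3. By Lemmas 4.2 and 4.5, $K^t=K_{s(t)}$ for $0\le t<\tau=5(2^k-1)$. Consecutive sets differ, since otherwise the counter would stall before $s_1=5$. At time $\tau$, the path in switch $(1,5)$ is cut without replacement. Hence $T>\tau$. Since $m$ and $\rho$ depend only on $\lambda$, we have $\tau\ge2^{cN}$ for a suitable $c>0$ and all large $N$.

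For $1\le t\le\tau$, the carrier of $x^t$ on $\Gamma$ is $\bar x$, and its signal has magnitude at most $\varepsilon/3$. The pixels outside $\Gamma$ do not move. Thus $\|x^t-x^1\|_\infty<\varepsilon$.

At time $\tau$, exactly one edge at the terminal $p^+$ of switch $(1,5)$ changes status, and its carrier difference is $r$. Since $r^2\ge3/4$, Lemma 3.1 gives

$$F(x^\tau)-F(x^{\tau+1})\ge\frac{\lambda^2r^2}{1+4\lambda}>\frac{\lambda^2}{2+8\lambda}.$$

The objective is nonincreasing, so the claimed gap follows for all $t\le\tau$.

Finally, the sets $K^0,\dots,K^\tau$ are determined by finitely many strict inequalities. They are unchanged for all data near $b$, and $x^1,\dots,x^{\tau+1}$ depend continuously on these data. The conclusions therefore hold on an open set. ∎

A stopping rule based on the relative change of the iterates, such as the one in [14], does not avoid the difficulty. For any fixed tolerance and sufficiently small $\varepsilon$, it stops by the second step, more than $\lambda^2/(2+8\lambda)$ above the value at the eventual fixed point.

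The exponent $\sqrt n$ comes from the growing lengths of the rings. With periodic boundary conditions, all rings can have the same length.

**Corollary 4.6.** *Fix $\lambda>0$ and $d\ge2$. On grids with $4\rho$ rows, periodic in the vertical direction, the maximum of $T(b)$ over images with $n$ pixels is $2^{\Theta(n)}$ as the number of columns grows.*

*Proof.* Lemma 3.1 gives $T\le4^n$. For the lower bound, take column $6m\ell$ as ring $\ell$. Put $o_\ell$ in row $0$ for odd $\ell$ and in row $\rho$ for even $\ell$. Replace the two reflections by the maps $j\mapsto-j$ and $j\mapsto2\rho-j$ on row indices. The half-turn becomes the shift by $2\rho$ rows.

Draw the bridges horizontally. Place $q_\ell^\pm$ at distance $3m$ from $o_\ell$ along the ring, with $q_\ell^+$ between rows $0$ and $\rho$, and attach the units as before.

The proof above used only the shape of the units, the two reflections, the separation of levels by $\pm o_\ell$, and (4.4). All of these are preserved. Now $k$ levels require only $6m(k+1)$ columns, so $k$ can be taken proportional to $n$. ∎

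## 5. Conclusions

For gradient-domain TH smoothing started at the observed image, finite termination improves to a linear bound on the grid when there is one channel, and this order is optimal. Once two channels share their jumps, it cannot be improved to any polynomial bound, for any fixed $\alpha$ and $\mu$. The difference lies in (3.2). With one channel, every change of the edge set lowers the surrogate objective by a fixed amount. With two, paths can be exchanged at an arbitrarily small gain.

On the square grid without periodicity, the worst case for $d\ge2$ lies between $2^{\Omega(\sqrt n)}$ and $4^n$, and its exact order remains open. We have also not treated quantized data, the isotropic discretization with one jump variable per pixel, or continuation in $\mu$.
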